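# A Sharp Threshold for the Complexity of Symmetric Polytopic Robust Control Invariant Sets under Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many facets a symmetric polytopic *robust control invariant* (RCI) set needs in order to be comparable in size to the maximal one. We consider linear systems of large order $n$, known through noisy data, with a fixed number of symmetric state-input constraints. We assume that the linear-quadratic regulator defined by the constraints has a positive definite cost and poles in a fixed disc of radius less than one, and that the uncertainty is below an inverse-polynomial level. Let $\tau$ be the peak group delay of the all-pass filter with these poles. With $(1+\varepsilon)\tau$ pairs of facets, an explicit polytope and a linear gain come within a polynomial factor of the maximal RCI set. With $(1-\varepsilon)\tau$ pairs, every symmetric RCI polytope is exponentially smaller in volume radius, for all facet directions and even under nonlinear feedback. In particular, low-complexity RCI sets can be exponentially conservative for stable plants with real, well-damped poles.

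## I. Introduction

Invariant sets are the standard certificate that a constrained control system stays safe for all time [2]. Polytopes are a common choice for them, since they enter predictive controllers as linear inequalities. Every facet adds an inequality, so the number of facets is usually fixed before the set is computed.

A set is *robust control invariant* (RCI) if admissible inputs can keep the state inside it despite the uncertainty. Model-based methods often use *low-complexity* RCI sets, which are parallelotopes [3], [4]. Data-driven methods require invariance for all models that explain a noisy experiment [5], [6]. In the latter setting, Mejari and Gupta [1] maximize the volume of a linear image of a symmetric template with $n_p$ pairs of facets. In their planar example, the volume grows with $n_p$ and is comparable to a model-based one. They leave the choice of $n_p$ to the user. It is then impossible to tell whether a small set is caused by the algorithm, by the template, or by the number of facets itself.

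Earlier results on this number are of two kinds. Sufficient numbers follow from the maximal output admissible set [7], [8] and from universal templates [9]. Necessary numbers follow from Karpelevič's theorem on eigenvalues of stochastic matrices [10], [11], from positive realization theory [12], and from constructions for switched systems [13]. These necessary conditions concern the existence of an invariant polytope or cone. They do not say how much volume is lost when an invariant polytope exists but has few facets.

In this paper, we prove matching necessary and sufficient numbers. We fix the number of constraints and let the order $n$ grow. We assume that the associated linear-quadratic (LQ) regulator has a positive definite cost and poles $|\lambda_j|\le r<1$, with $r$ fixed, and that the uncertainty is inverse-polynomially small. The critical complexity is then

$$\tau=\max_{\theta}\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|e^{\mathrm i\theta}-\lambda_j|^2}.$$

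The best achievable loss against the maximal RCI set is polynomial in $n$ when $n_p\ge(1+\varepsilon)\tau$, and at least exponential when $n_p\le(1-\varepsilon)\tau$. The second statement covers all symmetric polytopes and all controllers, so no better algorithm or template can avoid it. To our knowledge, no threshold of this kind was known.

The lower bound shows that on a large invariant polytope the dynamics almost permute the facet normals. Counting the normals then adapts the Rokhlin tower idea from ergodic theory and Landau's dimension count for sampling [15]. The upper bound uses a low-rank unitary perturbation in the spirit of Clark [16].

*Paper organization:* Section II collects the tools and Section III formulates the problem. Section IV proves the lower bound. Section V gives the construction and the threshold theorem (Theorem 10). Section VI evaluates the threshold for two families of plants.

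## II. Notations and Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the Euclidean unit ball $\mathbb B$. For a symmetric convex body $\mathcal K$, the norm with unit ball $\mathcal K$ and the induced matrix norm are written $\|\cdot\|_{\mathcal K}$. The product of the $j$ largest singular values of $X$ is $\|\wedge^jX\|$, which is submultiplicative. For row vectors we set $d(g,h)\triangleq\min\{\|g-h\|,\|g+h\|\}$. The size of a set in $\mathbb R^n$ is measured by its volume radius, which up to normalization is $\mathrm{vol}(\cdot)^{1/n}$.

**Lemma 1 (John position [14]).** Let $\mathcal C=\{x:|f_ix|\le1,\ i=1,\dots,n_p\}$ be bounded. There are an invertible $J$ and weights $\mu_i\ge0$ such that the rows $g_i=f_iJ^{-1}$ satisfy

$$\|g_i\|\le1,\qquad\sum_i\mu_i=n,\qquad\sum_i\mu_ig_i^\top g_i=I.\tag{1}$$

Consequently, $\mathcal K\triangleq J\mathcal C$ satisfies $\mathbb B\subseteq\mathcal K\subseteq\sqrt n\,\mathbb B$, and every matrix $X$ satisfies

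$$\|g_iX\|\le\|X\|_{\mathcal K},\qquad\|X\|_F^2=\sum_i\mu_i\|g_iX\|^2\le n\|X\|_{\mathcal K}^2.\tag{2}$$

**Lemma 2 (Separated frequencies [17]).** If the angles $\theta_j$ are at least $\delta$ apart modulo $2\pi$, then for all $a_j\in\mathbb C$,

$$\sum_{k=0}^{\ell-1}\Big|\sum_ja_je^{\mathrm ik\theta_j}\Big|^2\ge\Big(\ell-1-\frac{2\pi}{\delta}\Big)\sum_j|a_j|^2 .$$

We also use four classical facts.

- *Von Neumann:* if $\|X\|\le1$ and $\varphi$ is analytic on the closed unit disc, then $\|\varphi(X)\|\le\max_{|z|=1}|\varphi(z)|$.
- *Weyl:* the product of any $j$ eigenvalues of $X$ has modulus at most $\|\wedge^jX\|$.
- *Auerbach:* an $m$-dimensional subspace of a normed space is the range of a projection of norm at most $m$.
- *Carathéodory:* if $h(z)=\sum_{k\ge1}h_kz^k$ is analytic for $|z|\le\rho$, then $|h_k|\le2\rho^{-k}\max_{|z|=\rho}\mathrm{Re}\,h(z)$.

## III. Problem Setting

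### A. System, constraints and feasible models

Consider the system and constraints

$$x^+=A_{\rm tr}x+B_{\rm tr}u+w,\qquad\|Hx+Gu\|_\infty\le1,\tag{3}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The known matrices $H$ and $G$ have $n_c$ rows, and $w$ lies in a known symmetric polytope $\mathcal W$. The matrices $A_{\rm tr},B_{\rm tr}$ are unknown. As in [1], recorded samples $z(k)=[x(k);u(k)]$ define the feasible model set

$$\mathcal M\triangleq\{M:\ x(k+1)-Mz(k)\in\mathcal W,\ k=1,\dots,T\}.$$

### B. Reference model and group delay

Fix a *reference model* $M_0=[A\ B]\in\mathcal M$. It may be the true plant, or any solution of the linear inequalities defining $\mathcal M$.

**Assumption 1.** There are $S\succ0$ and $K_0$ such that $A_0\triangleq A+BK_0$ and $H_0\triangleq H+GK_0$ satisfy

$$A_0^\top SA_0+H_0^\top H_0=S,\qquad A_0^\top SB+H_0^\top G=0,\qquad B^\top SB+G^\top G\succ0,\tag{4}$$

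and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A_0$ satisfy $|\lambda_j|\le r<1$.

Equations (4) are the Riccati equations for the cost $\sum_k\|Hx_k+Gu_k\|^2$, and $K_0$ is the LQ gain. They make the columns of $\left[\begin{smallmatrix}A_0&B\\H_0&G\end{smallmatrix}\right]$ independent, so $m\le n_c$. Define

$$\mathcal E\triangleq\{x:x^\top Sx\le1\},\qquad p(\lambda,\theta)\triangleq\frac{1-|\lambda|^2}{|e^{\mathrm i\theta}-\lambda|^2},$$

$$\tau(\theta)\triangleq\sum_jp(\lambda_j,\theta),\qquad\tau\triangleq\max_\theta\tau(\theta).$$

The function $\tau(\theta)$ is the group delay of the all-pass filter with poles $\lambda_j$. The Poisson formula gives

$$\frac1{2\pi}\int_0^{2\pi}e^{\mathrm ik\theta}\tau(\theta)\,d\theta=\mathrm{tr}\,A_0^k\quad(k\ge0),\qquad n\le\tau\le\frac{1+r}{1-r}\,n.\tag{5}$$

The *uncertainty level* is

$$\gamma\triangleq\sup\big\{\|(M-M_0)[x;K_0x]+w\|_{\mathcal E}:\ M\in\mathcal M,\ x\in\mathcal E,\ w\in\mathcal W\big\}.$$

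It can be bounded from the data. Suppose that $[x;K_0x]\in\varrho\,\mathrm{conv}\{\pm z(k)\}$ for all $x\in\mathcal E$. Since $(M-M_0)z(k)\in2\mathcal W$, we obtain

$$\gamma\le(1+2\varrho)\max_{w\in\mathcal W}\|w\|_{\mathcal E}.\tag{6}$$

### C. RCI sets and their complexity

A bounded set $\mathcal C$ is *RCI* if each $x\in\mathcal C$ admits an input $u$ with

$$\|Hx+Gu\|_\infty\le1,\qquad M[x;u]+w\in\mathcal C\quad\forall M\in\mathcal M,\ \forall w\in\mathcal W.$$

The input may depend on $x$ in any way. The set is *nominally invariant* if this holds for $M=M_0$ and $w=0$. Every RCI set is nominally invariant. The union of all RCI sets is a convex set $\mathcal C_{\max}$.

The candidate sets are those of [1]:

$$\mathcal C=\{x:\ \|PW^{-1}x\|_\infty\le1\},\tag{7}$$

where $P\in\mathbb R^{n_p\times n}$ has rank $n$ and $W$ is invertible. Since we leave $P$ free, (7) includes every symmetric polytope with nonempty interior and at most $n_p$ pairs of facets.

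**Problem 1.** Find the complexity $n_p$ at which RCI sets of the form (7) come within a polynomial factor of $\mathcal C_{\max}$.

From now on, $n_c$ and $r$ are fixed. Volume ratios do not depend on coordinates, so in the proofs we take $S=I$. Then $\mathcal E=\mathbb B$, $\|A_0\|\le1$ and $\|H_0\|\le1$.

## IV. Necessary Complexity for Invariance

### A. An outer bound on invariant sets

The first step bounds the resolvent through a Blaschke product, a standard device [18].

**Lemma 3.** Under Assumption 1, let $\beta=3/(1-r)$. For $0<\eta\le(1-r)/2$ and $k\ge0$,

$$\|A_0^k\|\le\frac2\eta\,e^{\eta(\beta n-k)}.\tag{8}$$

For large $n$, every nominally invariant set lies in $n^2\mathcal E$.

*Proof.* Let $b(\zeta)=\prod_j(\zeta-\lambda_j)/(1-\bar\lambda_j\zeta)$, so that $b(A_0)=0$. We have $|b|=1$ on the unit circle and $|b'/b|\le\beta n$ for $(1+r)/2\le|\zeta|\le1$. Hence $|b(z)|\ge e^{-\beta n\eta}$ when $|z|=e^{-\eta}$.

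For such $z$, the function $\varphi(\zeta)=(1-b(\zeta)/b(z))/(z-\zeta)$ is analytic on the closed unit disc, and $\varphi(A_0)=(zI-A_0)^{-1}$. Von Neumann's inequality bounds this resolvent by $2e^{\beta n\eta}/(1-e^{-\eta})$. Cauchy's formula on $|z|=e^{-\eta}$ gives (8).

From any point $x_0$ of a nominally invariant set there is a bounded trajectory whose outputs $y_k=Hx_k+Gu_k$ satisfy $\|y_k\|\le\sqrt{n_c}$. By (4), $x_k=A_0^\top x_{k+1}+H_0^\top y_k$, and therefore

$$x_0=\sum_{k\ge0}(A_0^\top)^kH_0^\top y_k .$$

Use $\|A_0^k\|\le1$ for $k\le\beta n$, and (8) with $\eta=(1-r)/2$ for larger $k$. This gives $\|x_0\|=O(n)$. ∎

### B. A trace inequality for controlled invariance

The next three lemmas concern sequences of polytopes with $n\to\infty$ and $n_p=O(n)$. We use the notation $g_i,\mu_i,J,\mathcal K$ of Lemma 1. The *weight* of a set of indices is the sum of its $\mu_i$.

If $X\mathcal K\subseteq\mathcal K$, then $g_iXx\le\|x\|_{\mathcal K}$ for every $x$. We show that a bounded number of inputs cannot improve on this inequality on average. This is what allows nonlinear controllers in the lower bound.

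**Lemma 4 (Trace inequality).** Let $\Lambda$ be a constant. Suppose that

1. $\|X\|_{\mathcal K}\le\Lambda$, and $X\mathcal K\subseteq\mathcal K+\mathcal B$ for a subspace $\mathcal B$ of dimension at most $\Lambda$;
2. $\|Y\|\le n^{1/5}$, and $\|Yg_i^\top\|\le\Lambda$ for all $i$.

Then

$$\mathrm{tr}(XY)\le\sum_i\mu_i\|Yg_i^\top\|_{\mathcal K}+o(n).$$

*Proof.* Put $x_i=Yg_i^\top$ and $t_i=\|x_i\|_{\mathcal K}\le\Lambda$. By (1), $\mathrm{tr}(XY)=\sum_i\mu_ig_iXx_i$, and $|g_iXx_i|\le\Lambda^2$. It thus suffices to show that, for each $\delta>0$, the set

$$\mathcal I=\{i:\ g_iXx_i>t_i+\delta\}$$

has weight $o(n)$.

Fix $\delta'>0$. The restrictions of the $g_i$ to $\mathcal B$ lie in the dual unit ball of a normed space of bounded dimension. Hence $\mathcal I$ splits into a bounded number of classes, within each of which

$$|t_i-t_{i'}|\le\delta',\qquad|(g_i-g_{i'})b|\le\delta'\|b\|_{\mathcal K}\quad\forall b\in\mathcal B.\tag{9}$$

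Suppose that, along a subsequence, one class has weight at least a fixed positive multiple of $n$. By (1) and (2),

$$\sum_{i,i'}\mu_i\mu_{i'}(g_iXx_{i'})^2=\|XY\|_F^2\le\Lambda^2n^{7/5},$$

$$\sum_{i,i'}\mu_i\mu_{i'}\sum_j(g_jx_i)^2(g_jx_{i'})^2=\sum_j\|g_jY\|^4\le n_pn^{4/5}.$$

Both sums are $o(n^2)$. For large $n$, the class therefore contains $i,i'$ with

$$|g_iXx_{i'}|\le\delta',\qquad|g_{i'}Xx_i|\le\delta',\qquad\min\{|g_jx_i|,|g_jx_{i'}|\}\le\delta'\quad\forall j.$$

The vector $x=x_i-x_{i'}$ then satisfies

$$2\|x\|_{\mathcal K}\le t_i+t_{i'}+3\delta',\qquad(g_i-g_{i'})Xx\ge t_i+t_{i'}+2\delta-2\delta'.\tag{10}$$

By the first hypothesis, some $b\in\mathcal B$ has $\|Xx-b\|_{\mathcal K}\le\|x\|_{\mathcal K}$, and so $\|b\|_{\mathcal K}\le2\Lambda(\Lambda+1)$. Now (9) gives

$$(g_i-g_{i'})Xx\le2\|x\|_{\mathcal K}+2\Lambda(\Lambda+1)\delta'.$$

This contradicts (10) when $\delta'$ is small in terms of $\delta$ and $\Lambda$. ∎

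### C. Structure of large invariant polytopes

**Lemma 5 (Rigidity).** Under Assumption 1, let $\mathcal C$ be nominally invariant sets of the form (7), with $n_p=O(n)$ and $\mathrm{vol}(\mathcal C)\ge e^{-o(n^2)}\mathrm{vol}(\mathcal E)$. Then there are orthogonal matrices $O$ such that, for every fixed $k\ge1$,

$$\sum_i\mu_i\min_jd(g_iO^k,g_j)^2=o(n),\tag{11}$$

$$\mathrm{tr}\,O^k=\mathrm{tr}\,A_0^k+o(n).\tag{12}$$

*Proof.* *Step 1: a linear substitute for the controller.* Let $\mathcal B=\mathrm{range}(JB)$, and let $Q$ be a projection onto $\mathcal B$ with $\|Q\|_{\mathcal K}\le n_c$. Define

$$\hat A=(I-Q)JA_0J^{-1},\qquad A_1=J^{-1}\hat AJ,\qquad\Lambda=1+n_c.$$

Each $y\in\mathcal K$ has a successor $y^+\in\mathcal K$ with $y^+-JA_0J^{-1}y\in\mathcal B$. Thus $\hat Ay=y^+-Qy^+$, and

$$\|\hat A\|_{\mathcal K}\le\Lambda,\qquad\hat A\mathcal K\subseteq\mathcal K+\mathcal B,\qquad\mathrm{rank}(A_1-A_0)\le n_c.$$

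By (2), $\|\hat A^k\|_F\le\Lambda^k\sqrt n$ for all $k\ge0$.

*Step 2: use of the volume.* Lemma 3 gives $J^{-1}\mathbb B\subseteq\mathcal C\subseteq n^2\mathbb B$, so all singular values of $n^2J$ are at least one. Since $J\mathcal C\subseteq\sqrt n\,\mathbb B$, the volume hypothesis gives

$$\Theta\triangleq\log|\det(n^2J)|=o(n^2).$$

Conjugation by $J$ therefore changes each $\|\wedge^j\cdot\|$ by a factor of at most $e^\Theta$. Let $s=\lceil\sqrt\Theta\,\rceil+1$, so that $s=o(n)$ and $\Theta/s=o(n)$.

Both $A_1^s-A_0^s$ and $I-(A_0^s)^\top A_0^s$ have rank at most $sn_c$, the latter by (4). Hence $A_1^s$ is isometric on a subspace of dimension $j_1=n-2sn_c$. It follows that

$$\|\wedge^{j_1}\hat A\|\ge\|\wedge^{j_1}\hat A^s\|^{1/s}\ge e^{-\Theta/s}=e^{-o(n)}.\tag{13}$$

*Step 3: the orthogonal matrix.* Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $\hat A$. The number $j_0$ of those exceeding $n^{1/5}$ is at most $\Lambda^2n^{3/5}$. Let $\Pi$ be the orthogonal projection onto their right singular vectors, and put $A'=\hat A(I-\Pi)$.

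Lemma 4 with $X=\hat A$ and $Y=A'^\top$ gives

$$\|A'\|_F^2\le\sum_i\mu_i\|g_iA'\|+o(n)\le\sqrt n\,\|A'\|_F+o(n).$$

Thus $\sum_{i>j_0}\sigma_i^2\le n+o(n)$. Since $\sigma_1\le\Lambda\sqrt n$, (13) gives $\sum_{j_0<i\le j_1}\log\sigma_i\ge-o(n)$. The inequality $(\sigma-1)^2\le\sigma^2-1-2\log\sigma$ now yields

$$\sum_{j_0<i\le j_1}(\sigma_i-1)^2+\sum_{i>j_1}\sigma_i^2=o(n).$$

An orthogonal polar factor $O$ of $A'$ therefore satisfies $\|A'-O\|_F^2=o(n)$. Write

$$\hat A^k-O^k=\sum_{a=0}^{k-1}\big[\hat A^{a+1}\Pi+\hat A^a(A'-O)\big]O^{k-1-a}.$$

The Frobenius norms of $\Pi$ and $A'-O$ are $o(\sqrt n)$. By Cauchy–Schwarz, the sum has nuclear norm $o(n)$ for fixed $k$. Hence

$$\mathrm{tr}(\hat A^kO^{-k})=n+o(n),\qquad\mathrm{tr}\,\hat A^k=\mathrm{tr}\,O^k+o(n).\tag{14}$$

*Step 4: proof of (11).* We have $\hat A^k\mathcal K\subseteq\mathcal K+\mathcal B+\dots+\hat A^{k-1}\mathcal B$. So Lemma 4 applies to $X=\hat A^k$ and $Y=O^{-k}$, with a constant depending on $k$. Together with (14), it gives

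$$\sum_i\mu_i\max_j|\langle g_iO^k,g_j\rangle|\ge n-o(n).$$

This proves (11), because $d(g,h)^2\le2-2|\langle g,h\rangle|$ for vectors of norm at most one.

*Step 5: proof of (12).* The function

$$h(\zeta)=\log\frac{\det(I-\zeta A_1)}{\det(I-\zeta A_0)}=-\sum_{k\ge1}\big(\mathrm{tr}\,\hat A^k-\mathrm{tr}\,A_0^k\big)\frac{\zeta^k}{k}$$

is analytic for $|\zeta|<1/\Lambda$. Let $|\zeta|=1/(2\Lambda)$. Then $\|(I-\zeta\hat A)^s\|\le\sqrt n\,(3/2)^s$ and $\|(I-\zeta A_0)^{-s}\|\le2^s$.

The matrix $(I-\zeta A_1)^s(I-\zeta A_0)^{-s}$ differs from $I$ by a matrix of rank at most $sn_c$. Its determinant is therefore a product of $sn_c$ of its eigenvalues. Weyl's inequality and Step 2 give

$$e^{s\,\mathrm{Re}\,h(\zeta)}\le e^\Theta\big(\sqrt n\,3^s\big)^{sn_c}.$$

Hence $\mathrm{Re}\,h(\zeta)\le\Theta/s+\tfrac12n_c\log n+sn_c\log3=o(n)$. By Carathéodory's inequality, each fixed Taylor coefficient of $h$ is $o(n)$. With (14), this proves (12). ∎

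### D. Counting the facets

Condition (11) arranges the normals along approximate orbits of $O$. An orbit of length $\ell$ accounts for about $\alpha\ell$ dimensions in a frequency band of width $2\pi\alpha$. This bounds the density of the eigenvalues of $O$ by the number of normals.

**Lemma 6 (Density bound).** Suppose that (1) and (11) hold and $n_p/n\to\nu$. Suppose also that the empirical distribution of the eigenvalue angles of $O$ converges weakly to $t(\theta)\,d\theta/2\pi$, with $t$ continuous. Then $t(\theta)\le\nu$ for all $\theta$.

*Proof.* Fix an interval $\Omega$ of length $2\pi\alpha$, a number $\alpha'$ with $\alpha<\alpha'<1$, and $b>0$.

*Step 1: the dimension of one orbit.* Take a smooth $\chi$ that equals one on $\Omega$ and is supported in an interval of length $2\pi\alpha'$. Expanding $\chi(\theta)e^{\mathrm ik\theta}$ in a Fourier series on that interval gives, for $\theta\in\Omega$,

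$$e^{\mathrm ik\theta}=\sum_{j\in\mathbb Z}\hat\chi(k-j/\alpha')\,e^{\mathrm ij\theta/\alpha'},\qquad\hat\chi(\xi)=\frac1{2\pi\alpha'}\int\chi(\theta)e^{\mathrm i\xi\theta}d\theta.$$

The function $\hat\chi$ decays rapidly. So there is an $R$, independent of $\ell$, such that keeping only the terms with $-R\le j/\alpha'\le\ell+R$ causes an error of at most $b$ whenever $0\le k<\ell$.

Let $\Pi_\Omega$ be the spectral projection of $O$ for $\Omega$, acting on complex row vectors. By the spectral theorem, if $\|g\|\le1$, the vectors $gO^k\Pi_\Omega$, $0\le k<\ell$, all lie within $b$ of a subspace of $\mathrm{range}\,\Pi_\Omega$ of dimension at most $\alpha'\ell+2R+1$.

*Step 2: covering the normals by orbits.* Fix an integer $L\ge2$. By (11) and Markov's inequality, there is a positive sequence $a\to0$ with the following property. Outside a set of weight $o(n)$, each index $i$ admits indices $j_0=i,j_1,\dots,j_{L-1}$ with $d(g_iO^k,g_{j_k})\le a$. Call such an index *good*.

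Suppose first that two of the $j_k$ coincide. Then $d(g_iO^k,g_i)\le2a$ for some $1\le k<L$. So $g_i$ lies within $2\sqrt a$ of the spectral subspace of $O$ for the set

$$\{z:\ |z^k-1|\le\sqrt a\ \text{ or }\ |z^k+1|\le\sqrt a\ \text{ for some }1\le k<L\}.$$

This subspace has dimension $o(n)$, because the set shrinks to finitely many points and the limit distribution has no atoms.

For the other good indices, draw an edge $j\to j'$ whenever $d(g_jO,g_{j'})\le2a$. Then $j_0,\dots,j_{L-1}$ is a directed path. Among all families of vertex-disjoint paths with at least $L$ vertices each, choose one that covers the most vertices.

By maximality, the path of $i$ meets this family. Let $j_k$ be its first vertex that lies on a path $\mathcal P$ of the family. At least $k$ vertices precede $j_k$ on $\mathcal P$, since otherwise replacing them by $j_0,\dots,j_{k-1}$ would cover more vertices. Let $i'$ be the vertex $k$ steps before $j_k$ on $\mathcal P$. As $O$ is an isometry, $d(g_i,g_{i'})\le(2k+1)a$.

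Cut the paths of the family into pieces of length $\ell\in[L,2L)$. There are at most $n_p/L$ pieces, and their lengths sum to at most $n_p$. Each $g_i$ just considered lies within $6La$ of some $\pm gO^k$, where $g$ is the first normal of a piece of length $\ell$ and $0\le k<\ell$.

*Step 3: counting dimensions.* By Steps 1 and 2, there is a subspace $V\subseteq\mathrm{range}\,\Pi_\Omega$ with

$$\dim V\le\alpha'n_p+(2R+1)n_p/L+o(n)$$

and $\mathrm{dist}(g_i\Pi_\Omega,V)\le b+o(1)$ uniformly over good $i$. By (1),

$$\mathrm{rank}\,\Pi_\Omega-\dim V=\sum_i\mu_i\,\mathrm{dist}(g_i\Pi_\Omega,V)^2\le b^2n+o(n).$$

Dividing by $n$ and passing to the limit gives

$$\frac1{2\pi}\int_\Omega t(\theta)\,d\theta\le\alpha'\nu+\frac{(2R+1)\nu}{L}+b^2.$$

Let $L\to\infty$, then $b\to0$, then $\alpha'\to\alpha$. The mean of $t$ over every interval is at most $\nu$, and the claim follows by continuity. ∎

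**Theorem 7 (Exponential loss below the group delay).** For every $n_c$ and $r,\varepsilon\in(0,1)$ there are $c_0>0$ and $n_0$ with the following property. If $n\ge n_0$ and Assumption 1 holds, then every nominally invariant set (7) with $n_p\le(1-\varepsilon)\tau$ satisfies

$$\mathrm{vol}(\mathcal C)^{1/n}\le e^{-c_0n}\,\mathrm{vol}(\mathcal E)^{1/n}.$$

*Proof.* Otherwise there is a sequence of counterexamples with $n\to\infty$ and $\mathrm{vol}(\mathcal C)\ge e^{-o(n^2)}\mathrm{vol}(\mathcal E)$. Since $|\lambda_j|\le r$, the functions $\tau(\theta)/n$ are uniformly bounded and equicontinuous. Along a subsequence, they converge uniformly to a function $t$ with $\max t\ge1$, and $n_p/n\to\nu\le(1-\varepsilon)\max t$.

Take $O$ from Lemma 5. By (5) and (12), the distribution of its eigenvalue angles converges weakly to $t(\theta)\,d\theta/2\pi$. Lemma 6 gives $\max t\le\nu$, a contradiction. ∎

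## V. Computation of RCI Sets with Near-Minimal Complexity

### A. An orthogonal perturbation of the closed loop

The construction takes its normals from orbits of an orthogonal matrix. We need a bound on the eigenvalues of this matrix in arcs of length of order $1/n$.

**Lemma 8.** Let $\tilde A^\top\tilde A+\tilde H^\top\tilde H=I$, where $\tilde H$ has $n_c$ rows. Suppose that the eigenvalues $\tilde\lambda_j$ of $\tilde A$ lie in the open unit disc, and that $\sum_jp(\tilde\lambda_j,\theta)\le\tau'$ for all $\theta$. Let $U$ be an orthogonal polar factor of $\tilde A$. Then:

1. $\tilde A=U-Z\tilde H$ for some $Z$ with $\|Z\|\le1$;
2. a closed arc of length $\delta<2\pi$ contains at most $\tau'\delta/2\pi+n_c$ eigenvalues of $U$.

*Proof.* Write $\tilde A=U(I-E)$ with $I-E=(I-\tilde H^\top\tilde H)^{1/2}$. Then $0\preceq E\preceq I$ and $\mathrm{rank}\,E\le n_c$. The first claim holds with $Z=U(2I-E)^{-1}\tilde H^\top$.

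For $|z|<1$,

$$\frac{\det(I-z\tilde A)}{\det(I-zU)}=\det\Big(I+E^{1/2}zU(I-zU)^{-1}E^{1/2}\Big).$$

The Hermitian part of $zU(I-zU)^{-1}$ is at least $-I/2$. Hence the matrix on the right has its eigenvalues in the open right half-plane, and at most $n_c$ of them differ from one. The sum of their principal logarithms is a continuous logarithm of the ratio, and it vanishes at $z=0$. If $u_j$ are the eigenvalues of $U$, it follows that

$$\psi(z)\triangleq\mathrm{Im}\sum_j\big[\log(1-zu_j)-\log(1-z\tilde\lambda_j)\big]$$

satisfies $|\psi|\le\pi n_c/2$. Direct differentiation gives

$$2\,\frac{d}{d\theta}\psi(\rho e^{-\mathrm i\theta})=\sum_jp(\rho u_j,\theta)-\sum_jp(\rho\tilde\lambda_j,\theta).$$

Integrate over an open arc and let $\rho\to1$. Each $u_j$ in the arc contributes $2\pi$, while the integral of the left side is at most $2\pi n_c$. This proves the second claim for open arcs. Closed arcs follow by enlarging them slightly. ∎

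### B. Construction of the template

For $\varepsilon\in(0,1)$ and large $n$, set

$$q=n_c+\Big\lceil\frac{8n_c}{\varepsilon}\Big\rceil,\qquad\tau'=\Big(1+\frac\varepsilon8\Big)\tau,\qquad\delta=\frac{2\pi(q-n_c)}{\tau'},$$

$$\ell=\Big\lceil\frac{2\pi}{\delta}\Big\rceil+2,\qquad\ell'=\Big\lfloor\frac{\varepsilon n}{16q}\Big\rfloor,\qquad\eta=\frac{4\log n}{\ell'}.$$

**Algorithm 1** (in coordinates with $S=I$):

1. Solve $\tilde S=H_0^\top H_0+e^{6\eta}A_0^\top\tilde SA_0$. Put $\tilde A=e^{3\eta}\tilde S^{1/2}A_0\tilde S^{-1/2}$ and $\tilde H=H_0\tilde S^{-1/2}$. Compute an orthogonal polar factor $U$ of $\tilde A$.
2. List the eigenvalue angles of $U$ in $[\delta/2,\pi-\delta/2]$ as $\theta_1\le\theta_2\le\cdots$, with orthonormal eigenvectors $v_j$. For $a=1,\dots,q$, put $f_a=\sum_{j\equiv a\ (\mathrm{mod}\ q)}(v_j+\bar v_j)^\top$.
3. Let $F$ have the following rows:
   - (a) $\min\{1,e^{-\eta(k-\ell)}\}\,f_aU^k$, for $1\le a\le q$ and $0\le k<\ell+\ell'$;
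   - (b) a real orthonormal basis of the orthogonal complement of all $v_j,\bar v_j$, in which $U$ consists of blocks $\pm1$ and plane rotations;
   - (c) the rows of $n^2e^{-\eta k}\tilde H\tilde A^k$, for $0\le k<\ell'$.
4. With $n_p$ the number of these rows, return $P=\sqrt{n_p}\,F\tilde S^{1/2}$, $W=I$ and $K=K_0$.

**Theorem 9 (Polynomial loss above the group delay).** For every $n_c$ and $r,\varepsilon\in(0,1)$ there are $\kappa_0$ and $n_0$ with the following property. If $n\ge n_0$ and Assumption 1 holds, then Algorithm 1 returns a set (7) with

$$n_p\le(1+\varepsilon)\tau,\qquad n^{-\kappa_0}\mathcal E\subseteq\mathcal C\subseteq\mathcal E,\qquad A_0\mathcal C\subseteq(1-1/n)\,\mathcal C.$$

*Proof.* Throughout, $n$ is large. Note that $\eta$ has order $(\log n)/n$, whereas $\delta=O(1/n)$.

*Coordinates.* We have $\tilde S=\sum_ke^{6\eta k}(H_0A_0^k)^\top H_0A_0^k\succeq I$. Applying (8) with $4\eta$ in place of $\eta$ gives

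$$\|\tilde S\|\le\frac{e^{8\beta n\eta}}{4\eta^2(1-e^{-2\eta})}=n^{O(1)}.\tag{15}$$

Also $\tilde A^\top\tilde A+\tilde H^\top\tilde H=I$. The eigenvalues of $\tilde A$ are $e^{3\eta}\lambda_j$, so their peak group delay is $\tau+O(n\eta)\le\tau'$. By Lemma 8, every closed arc of length $\delta$ contains at most $q$ eigenvalues of $U$.

*Number of rows.* The rows (b) correspond to eigenvalues within angle $\delta/2$ of $\pm1$, so there are at most $2q$ of them. Using $\tau\ge n$,

$$n_p\le q(\ell+\ell')+2q+n_c\ell'\le\Big(1+\frac\varepsilon8\Big)^2\tau+7q\ell'\le(1+\varepsilon)\tau.$$

*Size.* The arc bound gives $\theta_{j+q}-\theta_j>\delta$. Hence, for each $a$, the angles $\pm\theta_j$ with $j\equiv a$ are at least $\delta$ apart. Apply Lemma 2 to the rows (a) with $k<\ell$, and add the rows (b). This gives

$$\|y\|\le\|Fy\|\le\sqrt{n_p}\,\|Fy\|_\infty\qquad\forall y.\tag{16}$$

Since $\tilde S\succeq I$, we obtain $\mathcal C\subseteq\mathbb B$. The rows (a) and (b) have norm at most $\sqrt n$, and the rows (c) at most $n^2$. With (15), this gives $n^{-\kappa_0}\mathbb B\subseteq\mathcal C$ for a constant $\kappa_0$.

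*Contraction.* For a row vector $h$, let $\|h\|_*=\max\{|hy|:\|Fy\|_\infty\le1\}$. Rows of $F$ have $\|\cdot\|_*\le1$. By (16), so does every vector of Euclidean norm at most $n^{-2}$. Since $e^{-\eta\ell'}=n^{-4}$, this includes the first omitted vector of each chain, namely $k=\ell+\ell'$ in (a) and $k=\ell'$ in (c).

If $f$ is a row (c), then $f\tilde A$ is $e^\eta$ times the next vector of its chain, so $\|f\tilde A\|_*\le e^\eta$. In the same way, $\|fU\|_*\le e^\eta$ for a row (a). For a row (b), $\|fU\|_*\le1+\delta/2\le e^\eta$.

The rows of $n^2\tilde H$ are rows of $F$. For $f$ of type (a) or (b), Lemma 8 therefore gives

$$\|f\tilde A\|_*\le\|fU\|_*+n^{-2}\|fZ\|_1\le e^\eta+n^{-2}\sqrt{n_cn}\le e^{2\eta}.$$

Thus $\|F\tilde Ay\|_\infty\le e^{2\eta}\|Fy\|_\infty$ for all $y$. In the original coordinates this reads $A_0\mathcal C\subseteq e^{-\eta}\mathcal C$, and $e^{-\eta}\le1-1/n$. ∎

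### C. The complexity threshold

**Theorem 10 (Sharp threshold).** For every $n_c$ and $r,\varepsilon\in(0,1)$ there are $c,\kappa>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $M_0\in\mathcal M$ satisfy Assumption 1, and let $\gamma\le n^{-\kappa}$.

1. If $n_p\ge(1+\varepsilon)\tau$, some set (7) is RCI under $u=K_0x$ and satisfies
$$n^{-\kappa}\,\mathcal C_{\max}\subseteq\mathcal C.$$
2. If $n_p\le(1-\varepsilon)\tau$, every RCI set (7), with any controller, satisfies
$$\mathrm{vol}(\mathcal C)^{1/n}\le e^{-cn}\,\mathrm{vol}(\mathcal C_{\max})^{1/n}.$$

Both statements also hold with $\mathcal C_{\max}$ replaced by the model-based maximal RCI set of $M_0$.

*Proof.* Let $\mathcal C^\star$ be the set of Theorem 9, with rows repeated if necessary, and put $\kappa=\kappa_0+2$. For $x\in\mathcal C^\star\subseteq\mathcal E$, the input $K_0x$ is admissible because $\|H_0x\|\le1$. For all $M\in\mathcal M$ and $w\in\mathcal W$, the successor lies in

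$$A_0x+\gamma\mathcal E\subseteq\big(1-1/n+\gamma n^{\kappa_0}\big)\mathcal C^\star\subseteq\mathcal C^\star.$$

So $\mathcal C^\star$ is RCI. By Lemma 3,

$$n^{-\kappa_0}\mathcal E\subseteq\mathcal C^\star\subseteq\mathcal C_{\max}\subseteq n^2\mathcal E,$$

which proves the first statement. Theorem 7 and these inclusions bound the ratio in the second statement by $n^{\kappa_0}e^{-c_0n}$, so we may take $c=c_0/2$. Finally, the maximal RCI set of $M_0$ lies between $\mathcal C_{\max}$ and $n^2\mathcal E$, so the same argument applies to it. ∎

**Remark 1.** By Lemma 3, a nonempty RCI set can exist only if $\mathcal W\subseteq n^2\mathcal E$. When $\varrho$ in (6) is polynomial in $n$, the hypothesis on $\gamma$ thus asks for a polynomial margin over a necessary condition. Moreover, every nonempty RCI set contains a translate of $\mathcal W$. If the volume radius of $\mathcal W$ is at least an inverse-polynomial fraction of that of $\mathcal E$, then for large $n$ there is no RCI set (7) at all with $n_p\le(1-\varepsilon)\tau$.

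**Remark 2.** Any number of further convex constraints may be imposed without changing $\tau$ or the conclusions, provided that $(x,K_0x)$ satisfies them for all $x\in\mathcal E$. Indeed, $\mathcal C^\star$ remains admissible, and Lemma 3 and Theorem 7 still apply.

**Remark 3.** The function $\tau-\tau(\theta)$ is nonnegative and has mean $\tau-n$. By (5), $\tau\ge n+|\mathrm{tr}\,A_0^k|$ for every $k\ge1$. Under the hypotheses of Theorem 10, low-complexity sets ($n_p=n$) are therefore exponentially conservative whenever the mean of the LQ poles stays away from zero.

## VI. Examples

The thresholds in this section are computed in closed form.

### A. Stable system: cascade of all-pass sections

Let $0<a<1$, $b=\sqrt{1-a^2}$ and $y_0=u$. Take as reference model

$$x_i^+=ax_i+by_{i-1},\qquad y_i=bx_i-ay_{i-1},\qquad i=1,\dots,n,$$

with constraints $|u|\le1$ and $|y_n|\le1$. The identity $\|x^+\|^2+y_n^2=\|x\|^2+u^2$ shows that (4) holds with $S=I$ and $K_0=0$. By Remark 2, the state constraints $\|x\|_\infty\le1$ may be added. All poles equal $a$, so

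$$\tau=\frac{1+a}{1-a}\,n.$$

This is $11n/9$ for $a=0.1$, and $19n$ for $a=0.9$.

Let $\mathcal W=\{\|w\|_\infty\le n^{-\kappa-2}\}$, and let the data satisfy $\varrho\le n$. For large $n$, (6) gives $\gamma\le n^{-\kappa}$. By Theorem 10 and Remark 1, the design problem of [1] has a solution for some template with at most $(1+\varepsilon)\tau$ rows. It has no solution for any template with at most $(1-\varepsilon)\tau$ rows. An eigenvalue test for existence cannot detect this, since the undisturbed plant is stable and triangular and so has invariant boxes.

### B. Open-loop unstable system with a bounded input

Let $(A,B)$ be controllable with a single input, let all eigenvalues of $A$ have modulus $2$, and impose only $|u|\le1$. The LQ gain is the minimum-energy stabilizing gain. Its cost is positive definite, and its poles are the reciprocals of the open-loop poles. Assumption 1 therefore holds with $r=1/2$.

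*Table I. Thresholds for three plants with the same eigenvalue moduli.*

| $\det(zI-A)$ | $(z-2)^n$ | $(z^2-4)^{n/2}$ | $z^n-2^n$ |
|---|---|---|---|
| $\tau/n$ | $3$ | $5/3$ | $(2^n+1)/(2^n-1)$ |

The three plants have the same order and the same degree of instability. Their thresholds differ because of the angular distribution of the poles.

## VII. Conclusions

We identified the peak group delay of the LQ closed loop as the critical complexity of symmetric polytopic RCI sets. The result holds for a fixed number of constraints, a positive definite LQ cost, LQ poles in a fixed disc of radius less than one, and inverse-polynomial uncertainty. Above the threshold, a linear gain and a template computed from one feasible model lose only a polynomial factor. Below it, every template and every controller lose an exponential factor.

The result is asymptotic. The constant $c$ comes from a compactness argument, and the exponent $\kappa$ has not been optimized. Open questions include the threshold for poles that approach the unit circle, for a number of constraints proportional to $n$, and for non-symmetric polytopes.

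## References

[1] M. Mejari and A. Gupta, "Direct data-driven computation of polytopic robust control invariant sets and state-feedback controllers," *IEEE Conf. Decision and Control*, 2023.

[2] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.

[3] F. Tahir and I. M. Jaimoukha, "Low-complexity polytopic invariant sets for linear systems subject to norm-bounded uncertainty," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[4] A. Gupta, H. Köroğlu, and P. Falcone, "Computation of low-complexity control-invariant sets for systems with uncertain parameter dependence," *Automatica*, vol. 101, 2019.

[5] A. Bisoffi, C. De Persis, and P. Tesi, "Controller design for robust invariance from noisy data," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] C. Wang and D. Angeli, "Data-driven synthesis of robust positively invariant sets from noisy data," arXiv:2603.22460, 2026.

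[7] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: the theory and application of maximal output admissible sets," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[8] H. R. Ossareh and I. Kolmanovsky, "On complexity bounds for the maximal admissible set of linear time-invariant systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[9] B. Houska, M. A. Müller, and M. E. Villanueva, "On universal Minkowski classes of polytopes: theory and applications," arXiv:2610.41966, 2026.

[10] F. I. Karpelevič, "On the characteristic roots of matrices with nonnegative elements," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 15, 1951.

[11] B. F. Verbeken and V. Ginis, "A proof of the Karpelevič theorem via invariant polygons," arXiv:2609.26058, 2026.

[12] L. Benvenuti and L. Farina, "A tutorial on the positive realization problem," *IEEE Trans. Autom. Control*, vol. 49, 2004.

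[13] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," *Nonlinear Anal. Hybrid Syst.*, vol. 21, 2016.

[14] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[15] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[16] D. N. Clark, "One dimensional perturbations of restricted shifts," *J. Analyse Math.*, vol. 25, 1972.

[17] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, vol. 8, 1974.

[18] N. K. Nikolski, "Condition numbers of large matrices, and analytic capacities," *St. Petersburg Math. J.*, vol. 17, 2006.
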